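# The worst-case complexity of residual methods for the matrix $p$-th root from commuting initial guesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations the residual method $X_{k+1}=X_k-t_k(X_k^p-A)$ needs when its step lengths are chosen in the best possible way. The matrix $A$ is symmetric and positive definite with condition number at most $\kappa$, and the arithmetic is exact. The count is a worst case over all dimensions and all symmetric initial guesses that commute with $A$ and have relative error at most one. For odd $p$ we determine it up to a constant factor, as a function of $\kappa$ and the accuracy. At fixed accuracy it has order $(\log\kappa)^{(3+\sqrt5)/2}$, although the linearized iteration needs a power of $\kappa$. This order is attained by positive step lengths fixed in advance. For even $p$, including the square root, we prove that a power of $\kappa$ is necessary. The lower bounds extend to all adaptive step lengths, including the spectral one.

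**Key words:** Matrix $p$-th root, residual methods, step length schedules, iteration complexity.

## 1 Introduction

Let $A$ be a symmetric and positive definite (SPD) matrix, let $p\ge2$ be an integer, and consider the equation

$$X^p-A=0. \tag{1}$$

De Abreu and Raydan [6] proposed to compute its SPD solution $A^{1/p}$ by moving along the residual, which requires only matrix products.

**Algorithm 1** Residual method with arbitrary step lengths

```
1: Let X_0 be symmetric and commute with A
2: for k = 0, 1, ..., K-1 do
3:     choose a real number t_k
4:     X_{k+1} = X_k - t_k (X_k^p - A)
5: end for
```

They use the spectral step length [3, 12] and prove local convergence. They also observe that cube roots take more iterations than square roots. Their explanation is that the derivative of (1) at the solution has condition number $\kappa(A)^{(p-1)/p}$. We ask whether this quantity really limits the method: how few iterations can *any* choice of step lengths achieve?

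After a scaling, the spectrum of $A$ lies in $[1,\kappa]$. We call such a pair $(A,X_0)$ *admissible* if $X_0$ is symmetric, commutes with $A$, and satisfies $0\preceq X_0\preceq 2A^{1/p}$. The initial guess recommended in [6] is admissible, by concavity of the $p$-th root. Let $N_p(\kappa,\epsilon)$ be the least $K$ for which some real $t_0,\dots,t_{K-1}$ give

$$E(X_K):=\|A^{-1/p}X_K-I\|_2\le\epsilon$$

for all admissible pairs of all dimensions. Throughout, $\kappa\ge2$, $0<\epsilon\le1/2$, logarithms are in base 2, and $m=\log(1/\epsilon)$.

The answer involves the exponents

$$a_0=2,\qquad \theta_0=1,\qquad a_{i+1}=3-\frac1{a_i},\qquad \theta_{i+1}=\frac{\theta_i}{a_i}, \tag{2}$$

which are quotients of Fibonacci numbers, and the function

$$G(H,m)=\sup_{i\ge0}H^{a_i}m^{\theta_i}=\sup\{H^2m,\ H^{5/2}m^{1/2},\ H^{13/5}m^{1/5},\dots\}.$$

The $a_i$ increase to $(3+\sqrt5)/2=2.618\ldots$, and $a_i+\theta_i\le3$. Hence $G$ has order $H^{(3+\sqrt5)/2}$ for fixed $m$, and $G=H^2m$ when $m\ge H\ge1$. We prove that, with positive constants depending only on $p$,

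$$c\,G(\log\kappa,m)\le N_p(\kappa,\epsilon)\le C\,G(\log\kappa,m)\qquad(p\text{ odd}), \tag{3}$$

$$c\,\kappa^{\gamma}m\le N_p(\kappa,\epsilon)\le C\,\kappa^{(p-1)/p}m\qquad(p\text{ even}). \tag{4}$$

In this worst-case sense, cube roots are exponentially easier than square roots.

For the linearization of Algorithm 1 at the solution, the Chebyshev step lengths of Young [13] are optimal, and they need on the order of $\kappa^{(p-1)/(2p)}m$ iterations. The gain in (3) is therefore a nonlinear effect. Algorithm 1 is also the gradient method for $\mathrm{trace}(X^{p+1}/(p+1)-AX)$, and the general theory of step lengths gives only powers of the condition number. For smooth strongly convex functions, the silver schedule [1] has exponent $0.786\ldots$, which is optimal among predetermined schedules [10]. For separable functions, random step lengths reach the exponent $1/2$ asymptotically [2]. The bounds in [9] for a different gradient method for the square root are polynomial as well.

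The closest earlier idea is to follow a long step by short steps that repair its damage. Kelner et al. [11] do this recursively, and obtain polylogarithmic bounds when the curvatures form a bounded number of well-conditioned clusters. Davis, Drusvyatskiy and Jiang [5] alternate short steps with adaptive long ones near minimizers with quartic growth. We borrow this interleaving. Here the spectrum may fill $[1,\kappa]$, and the repair comes from the superlinear growth of $x^p$: a large error, of either sign when $p$ is odd, can be halved in a bounded number of short steps. In the lower bounds we average logarithms of errors over the spectrum, a classical device for linear iterations [7].

In Section 2 we construct a fast schedule for a class of problems whose variables separate. In Section 3 we prove the lower bounds for scalar equations. In Section 4 we deduce (3) and (4) and treat adaptive step lengths. Section 5 covers some related problems, and Section 6 contains final remarks.

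## 2 A fast schedule for problems whose variables separate

When the variables separate, a residual method applies one sequence of step lengths to many scalar equations $f(x)=0$. Fix $q>0$ and $0<\delta\le1$. We consider equations with a root $r$ such that

$$\delta M^q\le\frac{f(x)}{x-r}\le M^q\quad\text{for all }x\ne r,\qquad\text{where }M=\max(|x|,|r|). \tag{5}$$

Constants in this section depend only on $q$ and $\delta$.

A *step of level $j$* replaces $x$ by $x-2^{-qj}f(x)$, so low levels mean long steps. A *relaxation* replaces $x$ by any point of the segment from $x$ to $r$. It increases neither $M$ nor $|x-r|$. Fix an integer $R$ with $(1-\delta4^{-q})^R\le1/10$. For integers $B\ge B'$, the *descent* $D(B,B')$ is the list of levels $B,B-1,\dots,B'+1$, each repeated $R$ times.

**Lemma 1** *Assume (5).*

*(a) If $M\le2^j$, a step of level $j$ is a relaxation, and it multiplies $|x-r|$ by at most $1-\delta(2^{-j}M)^q$.*

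*(b) If $M\le2^B$ and $j\le B$, then $M\le2^{B+q(B-j)+2}$ after a step of level $j$.*

*(c) If $M\le2^B$ and $|r|\le2^{B'-1}$, then every step of $D(B,B')$ is a relaxation, and $M\le2^{B'}$ at the end. This remains true if other relaxations are inserted.*

**Proof.** A step multiplies $x-r$ by $1-2^{-qj}f(x)/(x-r)$, which gives (a). The new iterate has modulus at most $M+2^{1-qj}M^{q+1}$, which gives (b).

For (c), suppose that $M\le2^j$ when the steps of level $j$ begin. These steps are relaxations by (a). If $M$ stayed above $2^{j-1}$, they would reduce $|x-r|$ to at most $2^{j+1}/10$. Since $|r|\le2^{j-2}$, this would force $M\le2^{j-1}$. So $M\le2^{j-1}$ when the next level begins. $\square$

The schedule handles roots in $[2^b,2^{b+H}]$ by splitting the exponents into blocks of length $h$ and solving the blocks from the lowest to the highest. After each step, a descent keeps the unsolved equations bounded.

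**Algorithm 2** The list of levels $S(b,H)$, for $H$ a power of two

```
1: if H = 1 then return the level b+2, repeated R⌈m⌉ times
2: choose a power of two h < H; let B = b+H+1 and let S be empty
3: for ν = 0, 1, ..., H/h - 1 do
4:     append D(B, b+(ν+1)h+1) and then S(b+νh, h) to S
5: end for
6: after every entry j < B of S, insert D(B + ⌈q(B-j)⌉ + 2, B)
7: return S
```

Let $T(H)$ be the length of $S(b,H)$, which does not depend on $b$. At Step 2 we take the largest $h<H$ with $T(h)\le H$, and $h=1$ if there is none. By induction, all levels in $S(b,H)$ are at least $b+1$.

**Lemma 2** *Assume (5), $2^b\le|r|\le2^{b+H}$ and $|x_0|\le2^{b+H+1}$. Then $|x-r|\le\epsilon|r|$ after the steps of $S(b,H)$, even if arbitrary relaxations are inserted.*

**Proof.** If $H=1$, the initial error is at most $5|r|$ and $2^b\le M\le2^{b+2}$ throughout. By Lemma 1(a), the final error is at most $5\cdot10^{-m}|r|\le\epsilon|r|$.

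Let $H>1$, and call the entries created at Step 4 *original*. By Lemma 1, $M\le2^B$ before every original step, and every step inserted at Step 6 is a relaxation. It therefore suffices to follow the original steps.

Choose $\nu$ with $2^{b+\nu h}\le|r|\le2^{b+(\nu+1)h}$. The descent in round $\nu$ gives $M\le2^{b+(\nu+1)h+1}$. By induction on $H$, the list $S(b+\nu h,h)$ then gives $|x-r|\le\epsilon|r|$. At this point $M\le2|r|\le2^{b+(\nu+1)h+1}$. All later original levels are at least $b+(\nu+1)h+1$, so all later steps are relaxations. $\square$

**Theorem 1** *Let $H$ be a power of two. The list $S(0,H)$ has at most $C\,G(H,m)$ entries. It achieves $|x-r|\le\epsilon|r|$ for every equation satisfying (5) with $1\le|r|\le2^H$, from every $|x_0|\le2^{H+1}$.*

**Proof.** Only the length remains to be bounded. There are at most $(H/h)(RH+T(h))$ original entries, and each is followed by at most $R(qH+3)$ inserted ones. Thus

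$$T(1)\le C_1m,\qquad T(H)\le C_1\frac{H^2}{h}\,(H+T(h)). \tag{6}$$

We show by induction that $T(H)\le\Gamma G(H,m)$ for a large constant $\Gamma\ge1$. The case $H=1$ is clear. If Step 2 finds no $h$ with $T(h)\le H$, then $H<T(1)$, and (6) gives $T(H)\le2C_1^2H^2m$.

Otherwise $T(H)\le2C_1H^3/h$. If $h=H/2$, this is $4C_1H^2$. If $h<H/2$, maximality gives $H<T(2h)\le\Gamma G(2h,m)$. Hence $H<\Gamma(2h)^{a_i}m^{\theta_i}$ for some $i$. Solving for $1/h$ and using (2), we obtain

$$T(H)\le4C_1\Gamma^{1/a_i}H^{a_{i+1}}m^{\theta_{i+1}}\le4C_1\Gamma^{1/2}G(H,m).$$

The induction closes if $\Gamma\ge16C_1^2$. $\square$

## 3 Lower bounds for the separated equations

Now let $p\ge2$ be any integer and put $q=p-1$. Constants in this section depend only on $p$. We consider the equations $x^p=s^p$, where $s=2^\ell$ and $0\le\ell\le L=(\log\kappa)/p$.

Fix real step lengths $t_0,\dots,t_{K-1}$, none of which is zero without loss of generality. Define real levels $j_k$ by $|t_k|=2^{-qj_k}$. Step $k$ acts on the relative error $u=x/s-1$ by

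$$g(u)=u-\tau\big((1+u)^p-1\big),\qquad\tau=t_ks^q.$$

Let $U_k(\ell)$ be the image of $[-1,1]$ after $k$ steps. It is a compact interval containing $0$. The number $w_k(\ell)=\max\{|u|:u\in U_k(\ell)\}$ is positive and continuous in $\ell$, and $w_0=1$. Throughout this section we assume that the schedule is *successful*, meaning that $w_K\le\epsilon$ on $[0,L]$. We write

$$y_k=\ell+\log w_k,\qquad \eta_k=\max(y_k,\ell),\qquad d_k=\eta_k-y_k .$$

Thus $2^{y_k}$ is the largest absolute error, $2^{\eta_k}$ measures the size of the iterates, and $d_k\ge0$ counts correct bits. In particular $d_K\ge m$.

Define $\beta>0$ by $p3^q2^{-q\beta}=1/2$. Let $\chi(z)=(-\log|1-p2^{qz}|)_+$ for $-\beta\le z\le0$, and $\chi(z)=0$ elsewhere, where $z_+=\max(z,0)$. The function $\chi$ is integrable.

**Lemma 3** *There are constants $C_0\ge1$ and $C$ such that, with $z=\eta_k-j_k$,*

$$y_{k+1}-y_k\ge\tfrac12z_+-C_02^{-|z|}-\chi(\ell-j_k), \tag{7}$$

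$$d_{k+1}-d_k\le C2^{-|\ell-j_k|}+\chi(\ell-j_k). \tag{8}$$

*If $w_k\ge1$, the last term of (7) can be omitted.*

**Proof.** Write $w=w_k$ and note that $2^{qz}=|\tau|\max(1,w)^q$. The interval $U_k$ contains $[0,w]$ or $[-w,0]$. All norms on polynomials of degree at most $p$ are equivalent, so the linear and leading coefficients of $g$ give

$$w_{k+1}/w\ge c\max\big(|1-p\tau|,\ |\tau|w^q\big).$$

If $z\ge0$, the right side is at least $c2^{qz}$. For $w<1$ this uses $|1-p\tau|\ge|\tau|$, valid when $|\tau|\ge1$. If $-\beta\le z<0$, the right side is bounded below by a constant when $w\ge1$, and by $c2^{-\chi(\ell-j_k)}$ when $w<1$. If $z<-\beta$, we use instead

$$w_{k+1}/w\ge1-p|\tau|(1+w)^q\ge1-p3^q2^{qz}\ge1/2,$$

whose logarithm is at least $-C2^{-|z|}$. These three cases give (7).

If $w<1$, then $\eta_k=\ell$ and (8) follows from (7). If $w\ge1$, then $d_k=0$ and $d_{k+1}\le(C_02^{-|z|}-(\eta_k-\ell))_+$. This vanishes unless $\eta_k-\ell\le C_0$, in which case $2^{-|z|}\le2^{C_0}2^{-|\ell-j_k|}$. $\square$

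To count the steps whose levels lie near an interval $J$, we use the weights

$$\mu_k(J)=\int_J2^{-|z-j_k|}\,dz\le3.$$

If $J$ has length at least one, then

$$\max_{z\in J}2^{-|z-j_k|}\le2\mu_k(J),\qquad\int_J\chi(\ell-j_k)\,d\ell\le C\mu_k(J). \tag{9}$$

The second bound follows from the first, since $\chi$ is integrable and has bounded support.

Consider a *window* $I=[b,b+H]\subset[0,L]$ with $H\ge4$, and put $J=[b,b+3H]$. A point $\ell\in I$ is *open at time $k_0$* if

$$w_{k_0}(\ell)\ge1,\qquad\text{or}\qquad y_k(\ell)\ge b+3H\ \text{ for some }k\ge k_0 .$$

The window is *open at time $k_0$* if its other points have measure at most 2. Its *work* is then

$$W=\sum_{k=k_0}^{K-1}\mu_k(J).$$

Let $V(H)$ be the infimum of $W$ over all times $k_0$ and all windows of length $H$ that are open at time $k_0$. Every window is open at time $0$. We will show that $V$ obeys a recursion opposite to (6).

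**Lemma 4** *For $4\le H\le L$ we have $V(H)\ge cHm$.*

**Proof.** At an open point, $d_k=0$ for some $k\ge k_0$, while $d_K\ge m$. Sum the right side of (8) over $k\ge k_0$ and integrate over the open points. By (9), $(H-2)m\le CW$. $\square$

For the next lemma, fix a window that is open at time $k_0$ and has $H\ge C_0$. For an open point $\ell$, let $\rho(\ell)$ be the least $k\ge k_0$ such that $y_{k'}(\ell)<b+3H$ for all $k'\ge k$. Then $\rho(\ell)\le K$, and

$$d_{\rho(\ell)}(\ell)=0. \tag{10}$$

Indeed, if $\rho=k_0$ this follows from openness. Otherwise $y_{\rho-1}\ge b+3H$, and (7) gives $y_\rho\ge b+3H-C_0\ge\ell$.

Let $A_k$ be the set of open points with $\rho(\ell)\le k$, and denote Lebesgue measure by $|\cdot|$. If $|A_k|\ge1$, let $z_k$ be the largest $z$ with $|A_k\cap[z,\infty)|\ge1$. Otherwise let $z_k=b$. The sequence $z_k$ is nondecreasing, and

$$|A_k\cap[z_k,\infty)|\le1,\qquad z_K\ge b+H-3. \tag{11}$$

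The next lemma says that a step whose level is far below $z_k$ has to be paid for by many other steps.

**Lemma 5** *With this notation, $\sum(z_k-j_k)_+\le CW$, where the sum is over $k_0\le k<K$ with $|A_k|\ge1$.*

**Proof.** When $|A_k|\ge1$, define

$$\Phi_k=\max_{Z\subset A_k,\ |Z|=1}\int_Z\eta_k\,d\ell-\int_{A_k}d_k\,d\ell .$$

The maximum is attained by a set $Z$ on which $\eta_k$ takes its largest values. Since $\eta_k(\ell)\ge\ell$, we have $\eta_k\ge z_k$ almost everywhere on $Z$. Moreover,

$$\Phi_k=\int_Zy_k-\int_{A_k\setminus Z}d_k,\qquad\Phi_{k+1}\ge\int_Zy_{k+1}-\int_{A_k\setminus Z}d_{k+1}.$$

The inequality holds because $d_{k+1}=0$ on $A_{k+1}\setminus A_k$, by (10). On $A_k$ we have $\eta_k\in J$. Hence (7), (8) and (9) give

$$\Phi_{k+1}-\Phi_k\ge\tfrac12(z_k-j_k)_+-C\mu_k(J).$$

By (8), (9) and (10), the first defined value of $\Phi_k$ is at least $b-CW$. Also $\Phi_K\le b+3H$. Summing over $k$ bounds the sum in the statement by $C(W+H)$, and $H\le CW$ by Lemma 4. $\square$

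**Lemma 6** *There are constants $c,c_1>0$ such that, for $H\le L$ and $4\le h\le c_1H$,*

$$V(H)\ge c\min\big(H^2/h,\ H\,V(h)\big).$$

**Proof.** Taking $c_1$ small makes $H$ as large as needed. Fix a window of length $H$ that is open at time $k_0$. We assume $W\le c_2H^2/h$, with $c_2$ a small constant, and prove $W\ge cHV(h)$.

First we divide time into periods. Since $\mu_k(J)\le3$, we can choose $k_0<k_1<\dots<k_P=K$ such that

$$\sum_{k_{i-1}\le k<k_i}\mu_k(J)\le\frac H{2C_0},\qquad P\le1+\frac{4C_0W}H .$$

We claim that

$$k_{i-1}<\rho(\ell)\le k_i\quad\Longrightarrow\quad w_{k_i}(\ell)\ge1. \tag{12}$$

Indeed, $y_\rho\ge b+3H-C_0$. As long as $k\ge\rho$ and $y_k\ge b+H$, we have $w_k\ge1$ and $\eta_k\in J$. By (7) and (9), step $k$ then lowers $y_k$ by at most $2C_0\mu_k(J)$. The total decrease up to time $k_i$ is thus at most $H$. So $y_k\ge b+2H-C_0\ge b+H$ up to that time, which proves (12).

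Next we divide the window into $Q=\lfloor H/(5h)\rfloor$ blocks $[b_\nu,b_\nu+5h]$, where $b_\nu=b+5\nu h$. Discard the highest block, every block whose interior contains some $z_{k_i}$, and every block in which the points that are not open have measure greater than one. At most $P+4$ blocks are discarded. If $c_1$ and $c_2$ are small, at least $Q/2\ge H/(20h)$ blocks remain.

For a remaining block, let $i$ be the least index with $z_{k_i}\ge b_\nu+5h$, which exists by (11). We claim that the window $[b_\nu,b_\nu+h]$ is open at time $k_i$. For $i=0$ this is immediate, since $b_\nu+3h\le b+3H$.

For $i\ge1$ we have $z_{k_{i-1}}\le b_\nu$, so by (11) the block meets $A_{k_{i-1}}$ in measure at most one. Thus, outside a set of measure at most 2, its points are open for the large window and have $\rho>k_{i-1}$. If $\rho\le k_i$, then $w_{k_i}\ge1$ by (12). If $\rho>k_i$, then $y_{\rho-1}\ge b+3H\ge b_\nu+3h$ with $\rho-1\ge k_i$. This proves the claim, and therefore

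$$V(h)\le\sum_{k\ge k_i}\mu_k([b_\nu,b_\nu+3h]).$$

For $k\ge k_i$ we have $|A_k|\ge1$ and $b_\nu+3h\le z_k-2h$. The intervals $[b_\nu,b_\nu+3h]$ are disjoint, so summing over the remaining blocks gives

$$\frac H{20h}V(h)\le\sum_{k:\,|A_k|\ge1}\mu_k([b,z_k-2h]), \tag{13}$$

where the interval is empty if $z_k-2h<b$.

If $j_k\le z_k-h$, the $k$-th term is at most $3\le3(z_k-j_k)/h$. If $j_k>z_k-h$, translating the interval upward by $h$ shows that the term is at most $2^{-h}\mu_k(J)\le\mu_k(J)/h$. By Lemma 5, the right side of (13) is at most $CW/h$. $\square$

**Theorem 2** *For every $p\ge2$, a successful schedule has $K\ge c\,G(\log\kappa,m)$.*

**Proof.** We first find $\sigma\in(0,1]$, independent of $i$, such that

$$V(H)\ge\sigma H^{a_i-1}m^{\theta_i}\qquad\text{for all }4\le H\le L\text{ and }i\ge0. \tag{14}$$

For $i=0$ and small $\sigma$ this is Lemma 4. Assume (14) for $i$. Given $H$, define $h>0$ by $\sigma h^{a_i}m^{\theta_i}=H$.

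If $4\le h\le c_1H$, then $V(h)\ge H/h$ by (14), and Lemma 6 gives $V(H)\ge cH^2/h$. If $h<4$, then $H/h=\sigma h^{a_i-1}m^{\theta_i}\le16m$. If $h>c_1H$, then $H/h\le m/c_1$. In the last two cases Lemma 4 gives $V(H)\ge cH^2/h$.

So there is a constant $c_3$, independent of $\sigma$ and $i$, with

$$V(H)\ge c_3\frac{H^2}h=c_3\sigma^{1/a_i}H^{a_{i+1}-1}m^{\theta_{i+1}}\ge c_3\sigma^{1/2}H^{a_{i+1}-1}m^{\theta_{i+1}}.$$

The induction closes if $\sigma\le c_3^2$.

Now suppose $L\ge20$ and put $H=L/5$. Sum (7) over all steps and integrate over $\ell\in[L-1,L]$. Since $y_K\le y_0$ and $\eta_k\ge L-1$ there, we get

$$\sum_k(L-1-j_k)_+\le CK.$$

Considering separately $j_k\le4H-1$ and $j_k>4H-1$ shows that $H\mu_k([0,3H])\le3(L-1-j_k)_++C$. The window $[0,H]$ is open at time $0$, so $HV(H)\le CK$. By (14), $K\ge cG(H,m)\ge c(5p)^{-3}G(\log\kappa,m)$.

If $L<20$, summing (8) and integrating over $[0,L]$ gives $Lm\le CK$. This suffices, because $1\le\log\kappa\le20p$. $\square$

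For even $p$ the second real root imposes a much stronger restriction.

**Theorem 3** *For every even $p$ there are $c,\gamma>0$ such that a successful schedule has $K\ge c\,\kappa^\gamma m$.*

**Proof.** The point $u=-2$, which represents $x=-s$, is fixed by every step. It is not in $U_K$, so it is in no $U_k$. Let $v_k$ be the largest $v$ with $[-v,v]\subset U_k$. Then $v_0=1$, $v_K\le\epsilon$, and $v_k<2$ for all $k$.

For $0<|u|\le2$ we have $|g(u)/u-(1-p\tau)|\le C_2|\tau||u|$. Put

$$\lambda=|1-p\tau|,\qquad v=v_k\min\Big(1,\frac{\lambda}{4C_2|\tau|}\Big).$$

If $v>0$, then $g(v)$ and $g(-v)$ have opposite signs and moduli at least $\lambda v/2$. Thus $v_{k+1}\ge\lambda v/2$.

Let $z=\ell-j_k$, so that $|\tau|=2^{qz}$. The last bound gives $v_{k+1}\ge c2^{qz}v_k$ for $z\ge0$, and $v_{k+1}\ge c2^{-2\chi(z)}v_k$ for $-\beta\le z<0$. For $z<-\beta$, evaluating $g$ at $\pm v_k$ gives $v_{k+1}\ge(1-p3^q2^{qz})v_k$. Summing logarithms, we find for all but finitely many $\ell\in[0,L]$ that

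$$m\le\sum_k\Big(\psi(\ell-j_k)-\tfrac12(\ell-j_k)_+\Big),\qquad\psi(z)=C2^{-|z|}+2\chi(z). \tag{15}$$

Let $\Psi=\int_{\mathbb R}\psi(z)2^{|z|/2}dz<\infty$, and fix $\omega\ge2$ with $\omega^2\ge8\Psi$. Multiply (15) by $2^{-\ell/\omega}$ and integrate over $[0,L]$. For a step of level $j$, the first term contributes at most $\Psi2^{-j_+/\omega}$.

If $j_+\le L-\omega$, the second term subtracts at least $\omega^22^{-j_+/\omega}/8$, from the interval $[j_+,j_++\omega]$ alone. Such a step therefore contributes at most zero. Every other step contributes at most $2\Psi2^{-L/\omega}$.

Since $L\ge1/p$, we conclude that $cm\le2\Psi K2^{-L/\omega}$. This is the assertion, with $\gamma=1/(p\omega)$. $\square$

## 4 Complexity of computing the matrix $p$-th root

As in [6], we diagonalize $A$ and $X_0$ by one orthogonal matrix. Algorithm 1 then separates into the scalar iterations $x_{k+1}=x_k-t_k(x_k^p-s^p)$, one for each eigenvalue $s^p$ of $A$. The error $E(X_K)$ is the largest of the numbers $|x_K/s-1|$. Every scalar pair with $1\le s^p\le\kappa$ and $0\le x_0\le2s$ is itself admissible. Hence $N_p(\kappa,\epsilon)$ is the least length of a successful schedule.

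**Theorem 4** *Let $\kappa\ge2$ and $0<\epsilon\le1/2$. Then (3) holds for odd $p\ge3$, and (4) holds for even $p\ge2$. For odd $p$ the upper bound is attained by positive step lengths that depend only on $p$, $\kappa$ and $\epsilon$. These step lengths work for every symmetric $X_0$ that commutes with $A$ and has $\|X_0\|_2\le2\kappa^{1/p}$.*

**Proof.** The lower bounds are Theorems 2 and 3.

Let $p$ be odd and $M=\max(|x|,s)$. The quotient $(x^p-s^p)/(x-s)$ is at most $pM^{p-1}$. For $x\ge0$ it is at least $M^{p-1}$. For $x<0$ it equals $(|x|^p+s^p)/(|x|+s)\ge M^{p-1}/2$. So $f(x)=(x^p-s^p)/p$ satisfies (5) with $q=p-1$ and $\delta=1/(2p)$.

Apply Theorem 1 with $H$ the least power of two that is at least $\log\kappa$. An entry $j$ of $S(0,H)$ becomes the step length $2^{-qj}/p$, and $G(H,m)\le8G(\log\kappa,m)$.

For even $p$, use the constant step length $t=1/(p(2\kappa^{1/p})^{p-1})$. On $[0,2s]$ each step is a relaxation and multiplies the error by at most $1-t$. This gives the upper bound in (4). $\square$

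The definition of $N_p$ fixes the step lengths before the matrices. The next result removes this restriction, using the standard existence of finite norming sets for polynomials (see [4]).

**Theorem 5** *Let $0<\epsilon\le1/4$ and $K<N_p(\kappa,2\epsilon)$. There is one admissible pair of diagonal matrices for which $E(X_k)>\epsilon$ for all $k\le K$ and all real step lengths.*

**Proof.** For $k\le K$, the relative error $u_k$ is a polynomial in $(u_0,s)$ on the rectangle $\Omega=[-1,1]\times[1,\kappa^{1/p}]$. Its degree is bounded in terms of $p$ and $K$, whatever the step lengths are.

The unit sphere of this finite-dimensional space of polynomials is compact. Hence there is a finite set $Y\subset\Omega$ such that $\max_\Omega|\pi|\le2\max_Y|\pi|$ for every $\pi$ in the space. For each $(u_0,s)\in Y$, give $A$ the diagonal entry $s^p$ and $X_0$ the diagonal entry $s(1+u_0)$. Since $k<N_p(\kappa,2\epsilon)$, every choice of step lengths has $\max_\Omega|u_k|>2\epsilon$. Therefore $E(X_k)>\epsilon$. $\square$

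So for $\epsilon\le1/4$ the lower bounds in (3) and (4) hold, with smaller constants, for every rule that chooses $t_k$, even with full knowledge of $A$ and $X_0$. This includes the spectral step length of [6], with or without its line search. For odd $p$, neither adaptivity nor negative step lengths improve on Algorithm 2 by more than a constant factor.

## 5 Some related problems

For odd $p$, the condition number can be removed altogether if the error is measured in absolute terms.

**Theorem 6** *Let $p\ge3$ be odd and $0<\epsilon\le1/2$. There are $K\le C\log^3(1/\epsilon)$ positive step lengths with the following property. For every symmetric $A$ with $\|A\|_2\le1$, possibly singular or indefinite, Algorithm 1 with $X_0=0$ gives $\|X_K-A^{1/p}\|_2\le\epsilon$. Here $A^{1/p}$ is the real symmetric root.*

**Proof.** Rescale so that $\|A\|_2\le\kappa=\epsilon^{-p}$, and use the schedule of Theorem 4. Its length is at most $CG(pm,m)\le Cp^3m^3$. Condition (5) holds for $(x^p-r^p)/p$ for every real $r$, by symmetry.

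Roots with $|r|\ge1$ are computed with error at most $\epsilon|r|\le1$. If $|r|<1$, then $M<1$ initially and all levels are positive. So every step is a relaxation and the error stays below 1. Undoing the scaling multiplies the errors by $\epsilon$. $\square$

Theorem 1 also applies to the separated equations $|x|^qx=a$ for any real $q>0$. After division by $q+1$, they satisfy (5) with $\delta=1/(2q+2)$. In particular, the equations $|x|x=a$ are solved in polylogarithmically many steps, while the equations $x^2=a$ are not. The two families agree for $x\ge0$, so the difficulty of the square root comes entirely from the behavior of the residual at negative iterates.

The same difficulty affects the equation $X^2+BX+C=0$ with commuting symmetric coefficients, considered in [6]. For iterates that commute with $B$, the shift $X\mapsto X+B/2$ turns its residual iteration into Algorithm 1 with $p=2$ and $A=(B^2-4C)/4$. When this matrix is SPD, (4) applies to the shifted iterates.

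## 6 Final remarks

For odd $p$ we have found the exact order of the number of residual iterations needed from commuting initial guesses. It is polylogarithmic in $\kappa$, and it is reached by a very nonmonotone schedule whose iterates may grow to a fixed power of $\kappa$. It remains larger than the order $\log\kappa$ that suffices at fixed accuracy for product-only Newton iterations such as the one in [8]. No choice of step lengths closes that gap.

These results describe what the iteration can do in principle. We have not optimized the constants or tested Algorithm 2 numerically, and rounding errors, which destroy commutativity, are not covered.

Two further questions remain. For even $p$ we have not determined the best exponent in (4). Also, our lower bounds concern the worst admissible initial guess in unrestricted dimension, so they do not decide the complexity from one prescribed guess, such as a multiple of the identity.
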